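# How Many Rotations Does Kac's Walk Need to Beat Independent Random Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features with orthogonal frequencies can estimate kernels more accurately than independent ones, and Kac's random walk generates such frequencies cheaply. Choromanski et al. (2019) proved that $Cd\log d$ Givens rotations suffice to beat independent sampling for the Gaussian kernel in dimension $d$, with an unspecified constant $C$ depending on the data domain. We determine the necessary and sufficient number of rotations up to an additive $o(d)$. Its leading term is $c_*d\log d$ for a universal constant $c_*\approx3.0331$, so the benefit of orthogonality arrives before the walk mixes. We also find the limiting mean squared error across the transition, for all input directions and a family of RBF kernels.

## 1. Introduction

Random Fourier features turn the evaluation of a kernel into a Monte Carlo problem (Rahimi & Recht, 2007). Making the frequencies orthogonal reduces the variance (Yu et al., 2016), but Haar-distributed matrices are expensive to sample and to apply. Short products of Givens rotations are a natural substitute.

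Choromanski et al. (2019, Theorem 5.5) justified this substitution for Kac's random walk. They consider the Gaussian kernel on a set of diameter at most $B$, with a ball of radius $\epsilon$ removed. For some $C=C(B,\epsilon)$ and large $d$, they show that $Cd\log d$ steps give a lower mean squared error (MSE) than independent sampling. Their statement does not give the constant or the size of the gain, and has no converse.

Much is known about the mixing of the walk on the sphere. Pillai & Smith (2017) bounded the total variation mixing time by $200\,d\log d$. Jain & Mizgerd (2026) proved cutoff from a coordinate vector at about $3.8916\,d\log d$, and Caputo et al. (2025) proved Wasserstein cutoff for related exchange models. Pillai et al. (2026) showed that low-degree polynomials cannot distinguish Kac matrices from Haar matrices after $d\,\mathrm{polylog}(d)$ steps. For a different fast feature map, Mahabadi et al. (2026) proved concentration within a logarithmic factor of independent sampling. None of these results locates the point where Kac features overtake independent ones, which requires knowing the MSE to within $o(1/d)$.

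Our contributions are as follows:

1. We give an asymptotic formula for the MSE. It is the MSE of exact orthogonal features plus one explicit excess term; see Theorem 3.2.
2. We show that Kac features beat independent features on all pairs at distance in $(0,B]$ after
$$d\,\big(c_*\log d-c'\log\log d+c''(B)+o(1)\big)$$
rotations, and at no earlier time. All three constants are explicit, and only the last depends on $B$; see Theorem 3.3.
3. We show that the same transition occurs for scale mixtures of Gaussian kernels; see Theorem 3.4.

## 2. Random Features from Kac's Walk

Write $\mathbf z=\mathbf x-\mathbf y$, $r=\|\mathbf z\|_2$ and $g(r)=e^{-r^2/2}$. Given frequencies $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^d$, the Gaussian kernel $K(\mathbf x,\mathbf y)=g(r)$ is estimated by
$$\widehat K=\frac1m\sum_{i=1}^m\cos(\mathbf w_i^\top\mathbf z).$$
Independent $N(0,\mathbf I_d)$ frequencies give the baseline $\widehat K_{\rm base}$, which satisfies
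$$m\,\mathrm{MSE}(\widehat K_{\rm base})=e^{-r^2}(\cosh r^2-1)\le r^4/2.\tag{1}$$

**Definition 2.1** (Kac features). *Let $\mathbf K_k$ be a product of $k$ independent Givens rotations, each acting on a uniformly random pair of coordinates through a uniformly random angle. A block of frequencies consists of the rows of $\mathrm{diag}(R_1,\dots,R_d)\mathbf K_k$, where the $R_i$ are independent $\chi_d$ variables. The estimator $\widehat K_{\rm kac}$ uses $\ell$ independent blocks, so that $m=\ell d$.*

This is the estimator of Choromanski et al. (2019). Each block can be sampled and applied in $O(k+d)$ operations.

## 3. Sharp Approximation Theory

We first define the constants, and then state results for the Gaussian kernel and for other RBF kernels. Proofs are given in the Appendix. Logarithms are natural.

### 3.1. The Critical Constants

Let $U=\cos^2\theta$ for a uniform angle $\theta$, and set
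$$\lambda(q)=2-4\,\mathbb E U^q=2-\frac{4\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+1)}.$$
This function is increasing and strictly concave. Its values at $1,2,3,4$ are $0,\frac12,\frac34,\frac{29}{32}$. Hence $\lambda(2q)-2\lambda(q)$ is strictly decreasing and changes sign on $(1,2)$.

**Definition 3.1.** *Let $p\in(1,2)$ be the solution of $\lambda(2p)=2\lambda(p)$. Put*
$$\Lambda=\lambda(2p),\qquad c_*=\frac{2p-1}{\Lambda},\qquad t_*=c_*\log d-\frac{\log\log d}{2\Lambda}.$$
*With $a_1=\lambda'(p)$ and $a_2=\lambda'(2p)$, also put*
$$\sigma=\frac{a_1c_*-1}{a_1-a_2},\qquad v=|\lambda''(p)|(c_*-\sigma),\qquad\omega=\mathbb E\big(1-U^p-(1-U)^p\big)^2,$$
$$\widehat\psi(q)=\frac{-\pi}{\sin(\pi q)\,\Gamma(1+2q)},\qquad A=\frac{\omega\,\widehat\psi(p)^2}{(a_1-a_2)\sqrt{\pi v}}.$$

The approximate values are:

| $p$ | $\Lambda$ | $c_*$ | $a_1$ | $a_2$ | $\sigma$ | $A$ |
|---|---|---|---|---|---|---|
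| 1.7829 | 0.8459 | 3.0331 | 0.3824 | 0.1506 | 0.689 | 0.031 |

### 3.2. Gaussian Kernel Analysis

**Theorem 3.2** (MSE profile). *Fix $B>0$ and $s_0\in\mathbb R$, and write $k=d(t_*+s)$. As $d\to\infty$, uniformly over $0<r\le B$, all directions of $\mathbf z$, all $s\ge s_0$ and all $\ell\geq1$,*
$$m\big[\mathrm{MSE}(\widehat K_{\rm kac})-\mathrm{MSE}(\widehat K_{\rm base})\big]=e^{-r^2}\Big(Ae^{-\Lambda s}\|\mathbf z\|_{4p}^{4p}-\frac{r^4}2\Big)+o(r^4)+\mathcal E,\tag{2}$$
*where $0\le\mathcal E\le r^8md^2e^{-k/d}/36$. In particular, $\mathcal E=o(r^4)$ when $m\le d^{1.03}$.*

The term $-r^4e^{-r^2}/2$ is the gain of exact orthogonal features found by Yu et al. (2016). For $m\le d^{1.03}$, Kac features therefore recover the whole gain once $s\to\infty$, however slowly. The excess term is largest when $\mathbf z$ lies along a coordinate axis. Balancing the two terms leads to our main result.

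**Theorem 3.3** (Sharp threshold). *Fix $B,\varepsilon>0$, and let*
$$k_*=d\Big(c_*\log d-\frac{\log\log d}{2\Lambda}+\frac{\log(2AB^{4p-4})}{\Lambda}\Big).$$
*The following statements hold for all sufficiently large $d$.*

*(i) If $k\ge k_*+\varepsilon d$ and $m=\ell d\le d^{1.03}$, then $\mathrm{MSE}(\widehat K_{\rm kac})<\mathrm{MSE}(\widehat K_{\rm base})$ for every pair with $0<\|\mathbf x-\mathbf y\|_2\le B$.*

*(ii) If $0\le k\le k_*-\varepsilon d$, then for every $\ell$ some such pair has $\mathrm{MSE}(\widehat K_{\rm kac})>\mathrm{MSE}(\widehat K_{\rm base})$.*

Thus the constant $C(B,\epsilon)$ of Choromanski et al. (2019) can be taken to be $c_*$, and no smaller constant works. No region of the domain has to be removed. By (2), part (i) extends to arbitrary $m$ if also $k/d-\log(md^2)\to\infty$.

At $k_*+\varepsilon d$ steps, the walk started from a coordinate vector is still at total variation distance $1-o(1)$ from uniform (Jain & Mizgerd, 2026, Theorem 1.1). Part (i) therefore cannot be deduced from total variation mixing. The threshold is also not caused by bias: for fixed $\ell$, the bias is negligible as soon as $k/d-3\log d\to\infty$. The proof shows that the obstruction is variance created near step $\sigma d\log d$.

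The errors in (2) decay slowly, so the formula is not a numerical prediction in modest dimensions. In particular, part (ii) does not conflict with the good results reported for $C=2$ by Choromanski et al. (2019). It shows that this choice fails on worst-case pairs as $d$ grows.

### 3.3. Other RBF Kernels

Consider $K(\mathbf x,\mathbf y)=\mathbb E\,g(\eta r)$, where $\eta$ is a positive random variable. Both estimators adapt to this kernel by multiplying each frequency by an independent copy of $\eta$. Taking $\eta^2$ to be Gamma distributed gives the rational quadratic and inverse multiquadric kernels.

**Theorem 3.4.** *Suppose all moments of $\eta$ are finite. Fix $r>0$, $s\in\mathbb R$ and $\ell\ge1$, and let $k=\lceil d(t_*+s)\rceil$. Uniformly over the direction of $\mathbf z$,*
$$m\big[\mathrm{MSE}(\widehat K_{\rm kac})-\mathrm{MSE}(\widehat K_{\rm base})\big]=Ae^{-\Lambda s}\|\mathbf z\|_{4p}^{4p}\big(\mathbb E\,\eta^{2p}g(\eta r)\big)^2-\frac{r^4}2\big(\mathbb E\,\eta^2g(\eta r)\big)^2+o(1).$$

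## 4. Conclusion

We have determined, to within $o(d)$, how many steps of Kac's walk are needed to improve on independent features for the Gaussian kernel. We have also computed the error throughout the transition. Useful explicit error bounds in moderate dimensions, and the case of heavy-tailed spectral measures, are left open.

# Appendix

We reduce the estimation error to a martingale in Section A, compute its variance in Section B, and prove the theorems in Section C.

Several tools come from kinetic theory: the Fourier form of a collision (Bobylev, 1988), weighted Fourier norms (Gabetta et al., 1995), moment inequalities in the style of Povzner (1962), and the Hermite eigenfunctions of the linearised dynamics (McKean, 1966). The function $\lambda$ also governs the branching random walk and the moment estimates of Jain & Mizgerd (2026). The equation defining $p$ is the familiar boundary of $L^2$-boundedness for the additive martingale of a branching random walk (see Biggins, 1992).

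## A. Reduction to a Martingale

Write $L=\log d$, $t_j=j/d$, $t=k/d$, $\tau_j=t-t_j$ and $s=t-t_*$. In Sections A and B, $d$ is large and all step indices are at most $4dL$. In this range,
$$(1-\lambda(q)/d)^j=e^{-\lambda(q)t_j}\big(1+O(L/d)\big)\qquad\text{uniformly for }\operatorname{Re}q\ge0.$$
Constants $c>0$ are absolute. Constants $C$ depend only on $B$ and grow at most polynomially in $B$. We write $\mathbb E_j$ for expectation given the first $j$ steps, and $G$ for a standard Gaussian variable.

Let $\mathbf u=\mathbf z/r$ and $\mathbf W_j=\sqrt d\,\mathbf K_j\mathbf u$. The *energies* $X_{j,i}=W_{j,i}^2$ sum to $d$. The step from $j$ to $j+1$ selects two energies $Y,Y'$, with total $Z=Y+Y'$. It replaces them by $UZ$ and $(1-U)Z$, using an independent copy of $U$.

### A.1. Moments of the Energies

Define
$$S_q(j)=\frac1d\sum_iX_{j,i}^q,\qquad M_q(j)=\mathbb ES_q(j),\qquad N_q(j)=d^{q-1}e^{-\lambda(q)t_j}.$$

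**Lemma A.1.** *Uniformly for $q\in[2,5]$, we have $M_q\le C(1+N_q)$ and $\mathbb E[YY'Z^{q-2}]\le CM_{q-1}$. Whenever $N_q\to\infty$,*
$$M_{q-1}=o(N_q),\qquad\mathbb EZ^q=2\big(\|\mathbf u\|_{2q}^{2q}+o(1)\big)N_q.$$
*If $\mathbf u=\mathbf e_1$, then also $M_{1/2}\le N_{1/2}$.*

*Proof.* Let $Q=\mathbb E[Z^q-Y^q-Y'^q]$. One step gives
$$M_q(j+1)=(1-\lambda(q)/d)M_q(j)+(2/d)(\mathbb EU^q)\,Q.$$
For $q=1/2$ we have $Q\le0$, which proves the last claim.

Now let $q\in[2,5]$. For $x\in[0,1]$,
$$0\le1-x^q-(1-x)^q\le Cx(1-x).\tag{3}$$
Given the past and the first selected coordinate, $Y'$ has mean at most $d/(d-1)\le2$. Hence
$$0\le Q\le C\,\mathbb E[YY'Z^{q-2}]\le C\,\mathbb E[Y^{q-1}Y']\le CM_{q-1}\le CM_q^{(q-2)/(q-1)}.$$
The last step is Hölder's inequality with $M_1=1$.

Put $y_j=M_q(j)^{1/(q-1)}$ and $\vartheta=(1-\lambda(q)/d)^{1/(q-1)}$. Convexity of $y\mapsto y^{q-1}$ gives $\vartheta y_j\le y_{j+1}\le\vartheta y_j+C/d$. Since $1-\vartheta\ge c/d$, it follows that $0\le y_j-\vartheta^jy_0\le C$. The remaining claims follow from $M_q(0)=d^{q-1}\|\mathbf u\|_{2q}^{2q}$ and $\mathbb EZ^q=2M_q+Q$. ∎

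### A.2. The Empirical Characteristic Function

Let
$$\phi_j(\xi)=\frac1d\sum_i\cos(\xi W_{j,i}),\qquad\delta_j=\phi_j-g,\qquad\Delta_j=\phi_{j+1}-\mathbb E_j\phi_{j+1}.$$
Both $1-\phi_j(\xi)$ and $1-g(\xi)$ lie in $[0,\xi^2/2]$, so $|\delta_j(\xi)|\le\xi^2/2$. Define a commutative product and a linear operator by
$$(f\circ h)(\xi)=\mathbb E_U\big[f(\xi\sqrt U)\,h(\xi\sqrt{1-U})\big],\qquad Th=\Big(1-\frac2d\Big)h+\frac4d\,h\circ g.$$

Suppose coordinates $i,i'$ are rotated. For either new coordinate $W$, the mean of $\cos(\xi W)$ is
$$\mathbb E_U\big[\cos(\xi\sqrt U\,W_{j,i})\cos(\xi\sqrt{1-U}\,W_{j,i'})\big],$$
because the product of sines is odd in the angle. The average of this expression over $i\ne i'$ equals $(\phi_j\circ\phi_j)(\xi)$ minus $1/(d-1)$ times the mean empirical covariance of the two cosine factors. That covariance has absolute value at most $2(1-\phi_j(\xi\sqrt U))\le\xi^2$. Since $g\circ g=g$, we obtain
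$$\delta_{j+1}=T\delta_j+\frac2d\,\delta_j\circ\delta_j+e_j+\Delta_j,\qquad|e_j(\xi)|\le\frac{4\xi^2}{d^2}.\tag{4}$$

For a random function $h$ and $a\in[1,2]$, set
$$\|h\|_{a,q}=\sup_{0<\xi\le B}\xi^{-2a}\|h(\xi)\|_{L^q}.$$
Then $\|h\|_{1,q}\le C\|h\|_{a,q}$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|Th\|_{a,q}\le(1-\lambda(a)/d)\|h\|_{a,q},\qquad\|f\circ h\|_{2,2}\le\|f\|_{1,4}\|h\|_{1,4}.\tag{5}$$

Let $\psi(x)=\cos\sqrt x-1+x/2$, so that $0\le\psi(x)\le x^a$ for $a\in[1,2]$. Conservation of energy gives
$$\delta_j(\xi)=\frac1d\sum_i\psi(\xi^2X_{j,i})-\mathbb E\psi(\xi^2G^2).$$
In particular, $\|\delta_0\|_{a,q}\le Cd^{a-1}$.

For a given final step $k$ and $j<k$, define
$$D_j=T^{k-1-j}\Delta_j,\qquad H_j^r(x)=\big(T^{k-1-j}[\xi\mapsto\psi(\xi^2x)]\big)(r).$$
The $D_j(r)$ are martingale differences. They satisfy $D_j(r)=(J_j(r)-\mathbb E_jJ_j(r))/d$, where
$$J_j(r)=H_j^r(UZ)+H_j^r((1-U)Z)-H_j^r(Y)-H_j^r(Y').$$
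By (5),
$$|J_j(r)|\le Cr^{2a}Z^ae^{-\lambda(a)\tau_j}\qquad(1\le a\le2).\tag{6}$$

Set $\mu=\lambda(5/4)\approx0.1694$ and $\alpha_j=d^{1/4}e^{-\mu t_j}$. Note that $\alpha_j\ge d^{-1/2}$ for $j\le4dL$.

**Lemma A.2.** *For all $j\le4dL$, we have $\|\delta_j\|_{1,4}\le C\alpha_j$. If $3dL\le k\le4dL$ and $k'\le k$, then*
$$\Big\|T^{k-k'}\delta_{k'}-\sum_{j<k'}D_j\Big\|_{1,2}\le C\big(de^{-t/2}+d^{-0.51}\big).\tag{7}$$

Because $c_*>3$, the right side of (7) is $o(d^{-1/2})$ when $s$ is bounded below.

*Proof.* First take any $k\le4dL$. We use the Burkholder–Rosenthal inequality for martingale differences (Burkholder, 1973):
$$\mathbb E\Big(\sum_jD_j\Big)^4\le C\Big\|\sum_j\mathbb E_jD_j^2\Big\|_{L^2}^2+C\sum_j\mathbb ED_j^4.$$
Apply (6) with $a=5/4$, Lemma A.1, and the bound $S_{5/2}^2\le S_1S_4=S_4$. Since $4\mu<\lambda(4)<\lambda(5)$, summing geometric series gives
$$\Big\|\sum_j\mathbb E_jD_j(r)^2\Big\|_{L^2}\le\frac{Cr^5}{d^2}\sum_{j<k}e^{-2\mu\tau_j}\big(1+d^{3/2}e^{-\lambda(4)t_j/2}\big)\le Cr^5\alpha_k^2,$$
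$$\sum_j\mathbb ED_j(r)^4\le\frac{Cr^{10}}{d^4}\sum_{j<k}e^{-4\mu\tau_j}\big(1+d^4e^{-\lambda(5)t_j}\big)\le Cr^{10}\alpha_k^4.$$

Let $\zeta_k=T^k\delta_0+\sum_{j<k}T^{k-1-j}(e_j+\Delta_j)$. By (5), the first term has $\|\cdot\|_{1,4}$ norm at most $C\alpha_k$, and the $e_j$ contribute at most $16L/d$. Therefore $\|\zeta_k\|_{1,4}\le C\alpha_k$.

The remainder $\rho_j=\delta_j-\zeta_j$ starts at zero. By (4), it satisfies
$$\rho_{j+1}=\Big(1-\frac2d\Big)\rho_j+\frac2d\,\rho_j\circ(g+\phi_j)+\frac2d\,\zeta_j\circ\delta_j.$$
Using $|g+\phi_j|\le2$, $\mathbb EU^2=3/8$ and $|\delta_j(\xi)|\le\xi^2/2$, we get
$$\|\rho_{j+1}\|_{2,4}\le\Big(1-\frac1{2d}\Big)\|\rho_j\|_{2,4}+\frac1d\|\zeta_j\|_{1,4}.$$
Since $\mu<1/2$, this gives $\|\rho_j\|_{2,4}\le C\alpha_j$, which proves the first claim.

By (4), the function inside the norm in (7) equals
$$T^k\delta_0+\sum_{j<k'}T^{k-1-j}\Big(e_j+\frac2d\,\delta_j\circ\delta_j\Big).$$
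By (5) and $2\mu<1/2$, its norm is at most
$$Cde^{-t/2}+\frac{CL}d+\frac Cd\sum_{j<k}e^{-\tau_j/2}\alpha_j^2\le C\Big(de^{-t/2}+\frac Ld+\alpha_k^2\Big).$$
Finally, $\alpha_k^2\le d^{1/2-6\mu}\le d^{-0.51}$. ∎

## B. Variance of the Martingale

Throughout this section, $3dL\le k\le4dL$. Let $\gamma$ be the density of $N(0,v)$.

### B.1. The Effect of One Rotation

**Lemma B.1.** *For $a\in[1.5,1.9]$,*
$$0\le H_j^r(x)\le C(r^2x)^ae^{-\lambda(a)\tau_j}(1+\tau_j)^{-1/2}.\tag{8}$$
*If $\tau_j/L\to c_*-\sigma$, then uniformly for $x>0$ and $0<r\le B$,*
$$H_j^r(x)=\frac{(r^2x)^pe^{-\lambda(p)\tau_j}}{\sqrt L}\Big[g(r)\widehat\psi(p)\,\gamma\Big(\frac{\log(r^2x)-a_1\tau_j}{\sqrt L}\Big)+o(1)\Big].\tag{9}$$

*Proof.* Let $n=k-1-j$. Consider the measure with mass $1-2/d$ at $1$, plus $4/d$ times the law of $U$. Let $\nu$ be its $n$-fold multiplicative convolution. Then $\int y^q\,\nu(dy)=(1-\lambda(q)/d)^n$, and induction on $n$ gives
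$$H_j^r(x)=\int\psi(r^2xy)\,e^{-r^2(1-y)/2}\,\nu(dy).$$
Put $\widetilde H(x)=\int\psi(xy)\,\nu(dy)$. Since $\nu$ is supported on $[0,1]$, we have $H_j^r(x)\le\widetilde H(r^2x)$. The inequality $0\le e^{-r^2(1-y)/2}-g(r)\le r^2y/2$ also gives
$$|H_j^r(x)-g(r)\widetilde H(r^2x)|\le C(r^2x)^pe^{-\lambda(p+1)\tau_j}.$$
This error is negligible in (9), so it suffices to study $\widetilde H$.

For $1<\operatorname{Re}q<2$, the classical Mellin transform of the cosine gives
$$\int_0^\infty\psi(x)x^{-q-1}dx=2\Gamma(-2q)\cos(\pi q)=\widehat\psi(q).$$
By Stirling's formula, $|\widehat\psi(a+ih)|\le C(1+|h|)^{-3}$ for $a\in[1.5,1.9]$. Mellin inversion therefore yields
$$\widetilde H(x)=\frac1{2\pi}\int_{\mathbb R}\widehat\psi(a+ih)\,x^{a+ih}\big(1-\lambda(a+ih)/d\big)^n\,dh.$$
Since $\log U$ has a density, we have, uniformly in $a$,
$$\operatorname{Re}\lambda(a+ih)-\lambda(a)=4\,\mathbb E\big[U^a(1-\cos(h\log U))\big]\ge c\min(h^2,1).$$
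Taking absolute values inside the integral proves (8).

For (9), take $a=p$. The range $|h|>1$ contributes $O(x^pe^{-(\lambda(p)+c)\tau_j})$. On $|h|\le1$, rescale $h$ by $\sqrt L$ and use
$$\lambda(p+ih)=\lambda(p)+ia_1h+|\lambda''(p)|h^2/2+O(|h|^3).$$
Dominated convergence gives the Fourier inversion integral of $\gamma$. The error is uniform in $x$ because $|x^{ih}|=1$. ∎

Define
$$t^\circ=\frac{a_1t-L}{a_1-a_2},\qquad w_j=\frac{t_j-t^\circ}{\sqrt L}.$$
These satisfy
$$L-a_1\tau_j-a_2t_j=(a_1-a_2)\sqrt L\,w_j.\tag{10}$$
Since $t\le4L$, we have $t-t^\circ\ge1.7L$. If $s$ is bounded, then $t^\circ/L\to\sigma$.

**Lemma B.2.** *For $r\le B$,*
$$d^2\,\mathbb ED_j(r)^2\le Cr^6\big(e^{-\tau_j/2}+e^{-\Lambda s}L^{-1/2}e^{-c|w_j|}\big).$$

*Proof.* Set $\Phi(a)=(2a-1)L-2\lambda(a)\tau_j-\lambda(2a)t_j$. We have $2\lambda(3/2)>1/2$, so (8) and Lemma A.1 give
$$d^2\,\mathbb ED_j(r)^2\le Cr^6\big(e^{-\tau_j/2}+(1+\tau_j)^{-1}e^{\Phi(a)}\big)$$
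for every $a\in[1.5,1.9]$.

The definitions of $p$ and $t_*$ give $e^{\Phi(p)}=\sqrt L\,e^{-\Lambda s}$. By (10), $\Phi'(p)=2(a_1-a_2)\sqrt L\,w_j$, and we also have $|\Phi''|\le CL$. Choosing $a=p-\operatorname{sign}(w_j)/\sqrt L$ yields
$$e^{\Phi(a)}\le C\sqrt L\,e^{-\Lambda s}e^{-2(a_1-a_2)|w_j|}.$$
Either $\tau_j\ge L$ or $w_j\ge0.7\sqrt L$. In both cases $(1+\tau_j)^{-1}e^{-(a_1-a_2)|w_j|}\le C/L$, which completes the proof. ∎

### B.2. The Two Sources of Variance

**Proposition B.3.** *Let $d\to\infty$ along a sequence on which $s$ converges in $(-\infty,\infty]$, $\|\mathbf u\|_{4p}^{4p}\to\beta$, and $r,r'$ converge to positive finite limits. Then*
$$d\sum_{j<k}\mathbb E[D_j(r)D_j(r')]=g(r)g(r')\Big[\cosh(rr')-1-\frac{(rr')^2}2+A\beta e^{-\Lambda s}(rr')^{2p}\Big]+o(1).\tag{11}$$
*The same sum restricted to $j<0.9dL$ equals $g(r)g(r')A\beta e^{-\Lambda s}(rr')^{2p}+o(1)$.*

*Proof.* By Lemma B.2, the steps with both $\tau_j>R$ and $|w_j|>R$ contribute $O(e^{-cR})$. It remains to treat the late steps, where $\tau_j\le R$, and the early steps, where $|w_j|\le R$. These ranges are disjoint for large $d$.

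In each range we find the limit of the rescaled summand along every sequence with $\tau_j\to\tau$ or $w_j\to w$, respectively. Lemma B.2 then justifies passing from sums to integrals and letting $R\to\infty$.

**Late steps.** Suppose $\tau_j\to\tau$. The function $g(\xi)\xi^{2i}$ is an eigenfunction of $T$ with eigenvalue $1-\lambda(i)/d$. In terms of the probabilists' Hermite polynomials,
$$\cos(\xi x)=g(\xi)\sum_{i\ge0}\frac{(-1)^i\xi^{2i}}{(2i)!}\mathrm{He}_{2i}(x).$$
Affine functions of the energy cancel in $J_j$. After removing such a function, $H_j^r(x^2)$ converges locally uniformly to
$$h_r(x)=g(r)\sum_{i\ge2}\frac{(-1)^ir^{2i}e^{-\lambda(i)\tau}}{(2i)!}\mathrm{He}_{2i}(x).$$

Lemma A.2 holds for every $B$, so $\phi_j(\xi)\to g(\xi)$ in probability for every $\xi$. The symmetrised empirical law of $\mathbf W_j$ therefore converges weakly to $N(0,1)$ in probability.

Let $G_1,G_2$ be independent standard Gaussians, and let $G_1',G_2'$ be their rotation through a uniform angle. It follows that the conditional law of $J_j(r)$ converges weakly in probability, jointly for $r$ and $r'$, to the law of
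$$\nabla h_r:=h_r(G_1')+h_r(G_2')-h_r(G_1)-h_r(G_2).$$
This variable has mean zero. By (6) with $a=1$ and Lemma A.1, $\mathbb E|J_j|^3\le CM_3(j)\le C$, since $N_3(j)\to0$. Hence second moments converge, and $\mathbb E_jJ_j\to0$ in $L^2$.

The variables $\nabla\mathrm{He}_{2i}$ are mutually orthogonal, and
$$\mathbb E(\nabla\mathrm{He}_{2i})^2=(2i)!\,(4-8\,\mathbb EU^i)=2\lambda(i)\,(2i)!.$$
Consequently,
$$d^2\,\mathbb E[D_j(r)D_j(r')]=g(r)g(r')\sum_{i\ge2}\frac{(rr')^{2i}}{(2i)!}\,2\lambda(i)e^{-2\lambda(i)\tau}+o(1).$$
The $\tau_j$ have spacing $1/d$. Integrating over $\tau>0$ gives the first three terms of (11).

**Early steps.** If $s\to\infty$, these contribute $o(1)$ by Lemma B.2. Suppose instead that $s$ has a finite limit and $w_j\to w$. Then $t_j/L\to\sigma<0.9$, and $N:=N_{2p}(j)$ grows as a positive power of $d$. Put
$$\kappa=\frac{e^{-\lambda(p)\tau_j}}{\sqrt L},\qquad\Xi=\frac{\log Z-a_1\tau_j}{\sqrt L},\qquad\text{so that}\qquad\kappa^2N=\frac{e^{-\Lambda s}}{\sqrt L}.$$

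On $Z=0$ we have $J_j=0$. On $Z>0$, apply (9) to the four terms of $J_j$. The density $\gamma$ is Lipschitz, and $x^p|\log x|$ is bounded on $(0,1]$, so each argument of $\gamma$ can be replaced by $\Xi$. Inequality (3) also holds for $q=p$. We obtain
$$J_j(r)=\kappa\,r^{2p}g(r)\widehat\psi(p)\,Z^p\Big[\big(U^p+(1-U)^p-1\big)\gamma(\Xi)+O\Big(\frac{YY'}{Z^2}\Big)+o(1)\Big],$$
with deterministic bounds on both errors.

By Lemma A.1, $\mathbb EZ^{2p}=O(N)$ and $\mathbb E[Z^{2p-2}YY']=o(N)$. Centring is also negligible, because $S_p^2\le S_1S_{2p-1}$ gives
$$\mathbb E(\mathbb E_jJ_j)^2\le C\kappa^2\,\mathbb ES_p^2\le C\kappa^2M_{2p-1}=o(\kappa^2N).$$
Since $U$ is independent of $Z$,
$$\sqrt L\,d^2\,\mathbb E[D_j(r)D_j(r')]=g(r)g(r')(rr')^{2p}\,\omega\widehat\psi(p)^2e^{-\Lambda s}\,\frac{\mathbb E[Z^{2p}\gamma(\Xi)^2]}N+o(1).\tag{12}$$

To evaluate the last factor, fix $h\in\mathbb R$ and apply Lemma A.1 with $q=2p+h/\sqrt L$. The map $q\mapsto\|\mathbf u\|_{2q}^{2q}$ is Lipschitz on $[2,5]$, uniformly in $\mathbf u$ and $d$. Expanding $\lambda(q)$ and using (10), we find
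$$\frac{\mathbb E[Z^{2p}e^{h\Xi}]}N\longrightarrow2\beta\exp\Big(h(a_1-a_2)w+\frac{\sigma|\lambda''(2p)|h^2}2\Big).$$
Let $\widetilde G\sim N(0,\sigma|\lambda''(2p)|)$. By the continuity theorem for moment generating functions, the last factor in (12) tends to
$$2\beta\,\mathbb E\,\gamma\big(\widetilde G+(a_1-a_2)w\big)^2.$$
When $\beta=0$, this follows directly from the case $h=0$.

The $w_j$ have spacing $1/(d\sqrt L)$, and $\int\gamma^2=1/(2\sqrt{\pi v})$. The integral of the last display over $w$ is therefore $\beta/((a_1-a_2)\sqrt{\pi v})$. Substituting into (12) gives the last term of (11).

For bounded $s$ and large $d$, all early steps and no late steps satisfy $j<0.9dL$. This proves the restricted statement in that case. If $s\to\infty$, it follows from Lemma B.2. ∎

## C. Proofs of the Main Results

Let $\varrho_i=R_i/\sqrt d$. The estimator from one block is $\widehat K_1=\frac1d\sum_i\cos(r\varrho_iW_{k,i})$. If $b$ denotes its bias, then independence of the blocks gives
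$$m\,\mathrm{MSE}(\widehat K_{\rm kac})=d\,\mathrm{MSE}(\widehat K_1)+(m-d)b^2.\tag{13}$$

We have $2(1-\mathbb E\varrho)=\mathbb E(\varrho-1)^2\le\mathbb E(\varrho^2-1)^2=2/d$. Taylor's theorem then gives $|\mathbb E\cos(x\varrho)-\cos x|\le2x^2/d$. Since $y\mapsto\cos\sqrt y$ is $\frac12$-Lipschitz, we also have $\operatorname{Var}\cos(x\varrho)\le x^4/(2d)$. Hence
$$\big|\mathbb E[\widehat K_1\mid\mathbf W_k]-\phi_k(r)\big|\le\frac{2r^2}d,\qquad\mathbb E\operatorname{Var}(\widehat K_1\mid\mathbf W_k)\le\frac{r^4M_2(k)}{2d^2}.\tag{14}$$

### C.1. The Bias

The next lemma combines permutation symmetry with the contraction of energies used by Hauray (2016) and Pillai & Smith (2017).

**Lemma C.1.** *For all $d\ge2$, $k\ge0$ and $\mathbf z$, we have $|b|\le r^4de^{-t/2}/6$.*

*Proof.* The energy updates are linear. Thus $\mathbf X_k$ has the law of $\mathbf P\mathbf X_0$, where $\mathbf P$ is a random nonnegative matrix whose law does not depend on $\mathbf X_0$.

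Suppose $\sum_ih_i=0$. One update preserves this property, and in expectation it replaces $h_i^2+h_{i'}^2$ by $\frac34(h_i+h_{i'})^2$. Averaging over pairs multiplies $\|\mathbf h\|_2^2$ by $1-\frac{d+2}{2d(d-1)}$. Therefore $\mathbb E\|\mathbf{Ph}\|_2^2\le e^{-t/2}\|\mathbf h\|_2^2$.

Let $f(x)=\mathbb E\cos(r\varrho\sqrt x)$. The second derivative of $\cos\sqrt x$ is bounded by $1/12$ in absolute value, and $\mathbb E\varrho^4\le2$. Hence $|f''|\le r^4/6$.

The mean of the estimator is $F(\mathbf X_0)=\frac1d\mathbb E\sum_if((\mathbf{PX}_0)_i)$. Since $F$ is symmetric, its derivative at $\mathbf 1$ vanishes in every direction with zero sum. Taylor's theorem gives
$$|F(\mathbf X_0)-F(\mathbf 1)|\le\frac{r^4}{12d}e^{-t/2}\|\mathbf X_0-\mathbf 1\|_2^2\le\frac{r^4de^{-t/2}}{12}.$$
Averaging $F(\mathbf X_0)$ over a uniform direction $\mathbf u$ gives $g(r)$. The same bound therefore holds for $|g(r)-F(\mathbf 1)|$, and the triangle inequality finishes the proof. ∎

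### C.2. Proof of Theorem 3.2

Take $\mathcal E=(m-d)b^2$. By (1), (13) and Lemma C.1, it suffices to prove that, uniformly,
$$d\,\mathrm{MSE}(\widehat K_1)=e^{-r^2}\Big(\cosh r^2-1-\frac{r^4}2+Ae^{-\Lambda s}\|\mathbf z\|_{4p}^{4p}\Big)+o(r^4).\tag{15}$$

First let $k\le4dL$. Lemma A.1 gives $M_2(k)\le C$, and Lemma B.2 gives $d\sum_j\mathbb ED_j(r)^2=O(r^6)$. Combining (14) with (7) for $k'=k$, we obtain
$$d\,\mathrm{MSE}(\widehat K_1)=d\sum_{j<k}\mathbb ED_j(r)^2+o(r^4).$$
It is enough to check (15) along sequences on which $r$, $e^{-\Lambda s}$ and $\|\mathbf u\|_{4p}^{4p}$ converge. If $r\to0$, both sides are $o(r^4)$. Otherwise (15) follows from Proposition B.3 with $r'=r$.

For $k>4dL$, condition on all but the last $\lfloor4dL\rfloor$ steps. Then apply the case just proved, which is uniform in the starting direction. The factor $e^{-\Lambda s}$ tends to zero for both step counts. ∎

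### C.3. Proof of Theorem 3.3

For (i), the assumption $k\ge k_*+\varepsilon d$ gives
$$Ae^{-\Lambda s}\|\mathbf z\|_{4p}^{4p}\le Ae^{-\Lambda s}B^{4p-4}r^4\le e^{-\Lambda\varepsilon}r^4/2.$$
The right side of (2) is therefore negative for large $d$.

For (ii), take $\mathbf u=\mathbf e_1$. Fix $s_1$ so that $Ae^{-\Lambda s_1}g(B)^2B^{4p-4}=10$, and let $k_1=\lceil d(t_*+s_1)\rceil$. We consider three ranges of $k$.

**The range $k_1\le k\le k_*-\varepsilon d$.** For $\mathbf z=B\mathbf e_1$, the expression in parentheses in (2) is at least $(e^{\Lambda\varepsilon}-1)B^4/2$. Since $\mathcal E\ge0$, the right side of (2) is positive for large $d$.

**The range $0.9dL\le k\le k_1$.** Define the $D_j$ using the final step $k_1$. Since $\lambda(1)=0$, the operator $T$ does not increase $\|\cdot\|_{1,2}$. We now use (7), orthogonality of martingale differences, and the restricted sum in Proposition B.3. Uniformly in this range,
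$$\|\delta_k\|_{1,2}\ge\|T^{k_1-k}\delta_k\|_{1,2}\ge B^{-2}\Big(\sum_{j<0.9dL}\mathbb ED_j(B)^2\Big)^{1/2}-o(d^{-1/2})=\frac{\sqrt{10}-o(1)}{\sqrt d}.$$
Thus some $r\in(0,B]$ satisfies $\|\delta_k(r)\|_{L^2}\ge3r^2/\sqrt d$. For this $r$, (14) gives $d\,\mathrm{MSE}(\widehat K_1)\ge r^4$. The claim follows from (1) and (13).

**The range $k\le0.9dL$.** Take $r=B$. We have $1-\cos x\le|x|$ and $\lambda(1/2)=2-8/\pi$, so Lemma A.1 gives
$$\mathbb E(1-\widehat K_1)\le BM_{1/2}(k)\le B\,d^{-1/2+0.9(8/\pi-2)}\longrightarrow0.$$
The bias tends to $1-g(B)>0$, while the MSE of the baseline tends to zero. ∎

### C.4. Proof of Theorem 3.4

Now $\widehat K_1=\frac1d\sum_i\cos(r\eta_i\varrho_iW_{k,i})$. As in (14),
$$\mathbb E[\widehat K_1\mid\mathbf W_k]-K=\mathbb E_\eta\,\delta_k(r\eta)+O(1/d).$$
The constants in Lemmas A.2 and B.2 grow polynomially in $B$. Hence $\sqrt d\,\|\delta_k(\xi)\|_{L^2}$ is bounded by a polynomial in $\xi$, uniformly in $d$ and $\mathbf u$.

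Let $\eta'$ be an independent copy of $\eta$. We apply (7), Proposition B.3 and dominated convergence, along subsequences on which $\|\mathbf u\|_{4p}$ converges. This gives
$$d\,\mathbb E\big(\mathbb E_\eta\delta_k(r\eta)\big)^2=\mathbb E\Big[g(r\eta)g(r\eta')\Big(\cosh(r^2\eta\eta')-1-\frac{r^4(\eta\eta')^2}2+Ae^{-\Lambda s}\|\mathbf z\|_{4p}^{4p}(\eta\eta')^{2p}\Big)\Big]+o(1).$$
The part involving $\cosh(r^2\eta\eta')-1$ equals $\operatorname{Var}(\mathbb E[\cos(r\eta G)\mid G])$.

The functions $x\mapsto\operatorname{Var}\cos(r\eta\varrho x)$ are even and bounded by $1$. They converge locally uniformly to $\operatorname{Var}\cos(r\eta x)$. Weak convergence of the symmetrised empirical law of $\mathbf W_k$ therefore gives
$$d\,\mathbb E\operatorname{Var}(\widehat K_1\mid\mathbf W_k)\longrightarrow\mathbb E\operatorname{Var}\big(\cos(r\eta G)\mid G\big).$$
These two variance terms sum to $\operatorname{Var}\cos(r\eta G)=m\,\mathrm{MSE}(\widehat K_{\rm base})$. The remaining terms are those in the theorem.

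Finally, averaging Lemma C.1 over $\eta$ gives $b=o(d^{-1/2})$. Equation (13) then extends the result from one block to any fixed $\ell$. ∎
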